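\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Can the Best Forecast of a Stationary Series Be Explosive?\\ The Persistence of Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization over the recursive forecasts $f_t=\omega+\alpha Y_{t-1}+\beta f_{t-1}$ is consistent without the restriction $\alpha+\beta<1$.
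We ask whether the best rule for a stationary series ever violates this restriction, and we answer for every smooth Bregman loss of polynomial growth.
For real-valued series, only the square loss excludes $\alpha+\beta>1$.
For nonnegative series, the loss generated by $\psi$ excludes it if and only if $u\psi''(u)$ is nondecreasing.
The proof rests on a limit law: when the hidden mean of the series moves slowly, $(1-\alpha-\beta)/\alpha^2$ converges to an explicit constant that involves the marginal distribution of the hidden process but not its dynamics.
Under multiplicative noise the empirical risk minimizer obeys the same law, uniformly over hidden paths, up to an error of order $1/T$ in $\alpha+\beta$.
As an application, under the Gaussian quasi-likelihood the best GARCH(1,1) rule for a sufficiently persistent log-normal stochastic volatility model has $\alpha+\beta>1$ if the kurtosis of returns is above 6, and $\alpha+\beta<1$ if it is below 6.
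\end{abstract}

\section{Introduction}

A forecasting rule chosen by minimizing a loss need not resemble the process that it predicts.
\citet{BL} study this situation for a class of recursive algorithms whose basic member is
\begin{equation}\label{eq:rule}
f_t=\omega+\alpha Y_{t-1}+\beta f_{t-1},
\end{equation}
the prediction formula of the ARMA(1,1) and GARCH(1,1) models.
They show that empirical risk minimization under a Bregman loss asymptotically matches the best rule in the class.
They also point out that this guarantee needs $\beta<1$ but not the usual stability restriction $\alpha+\beta<1$.

In this paper we ask whether the best rule ever uses this freedom.
We call a rule \emph{explosive} if $\alpha+\beta>1$, because the multi-step forecasts obtained by iterating it diverge geometrically.
One might expect that such a rule cannot be optimal for a stationary, rapidly mixing series with all moments finite.

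Our first result determines the losses for which this expectation is correct (Theorem \ref{thm:loss}).
On the real line the square loss is the only one.
On the half line they are the losses whose generator $\psi$ makes $u\psi''(u)$ nondecreasing.
Of the five losses considered by \citet{BL}, two exclude explosive optimal rules and three do not. The three include the QLIKE loss, by which GARCH models are usually fitted.

Our second result computes the persistence of the best rule when the series is a noisy measurement of a slowly moving hidden process $H_t$ (Theorem \ref{thm:law}).
For squared conditionally Gaussian returns with variance $H_t$ and the QLIKE loss it reads
\begin{equation}\label{eq:intro}
1-\alpha-\beta=\alpha^2\left\{\frac{(\E H^{-1})^2}{\Var (H^{-1})}-1+o(1)\right\}.
\end{equation}
The formula is the same whether volatility is diffusive, rough, has long memory or switches between regimes.
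Our third result is a version for the empirical risk minimizer that needs no stationarity (Theorem \ref{thm:erm}).

We apply these results to volatility forecasting.
The tail index of the fitted GARCH model turns out to be set by the mean and variance of $1/H$, and not by the upper tail of the data (Corollary \ref{cor:tail}).
In the log-normal stochastic volatility model we find the leading terms of $\omega$, $\alpha$ and $1-\alpha-\beta$. The last changes sign at kurtosis 6 (Theorem \ref{thm:sv}).

The main idea is to avoid expanding the risk, in which $\omega$ and $1-\alpha-\beta$ do not appear at leading order.
Two first order conditions make the forecast error orthogonal to $\psi''(f_t)$ and $f_t\psi''(f_t)$.
The increments of the primitives of these two functions have mean zero along the forecast path.
Combining the two facts eliminates the dynamics of the hidden process.
The remaining work is to control global minimizers over a noncompact parameter set.

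We make four remarks on earlier work.
First, the tendency of fitted GARCH models to have $\alpha+\beta$ near one has long been attributed to misspecification \citep{Diebold,LL,MS,Hill}.
\citet{CPR} compare the persistence and kurtosis implied by GARCH and stochastic volatility models.
The closest theorem we know is that of \citet{JL}, who prove that $\hat\alpha+\hat\beta\to1$ for the quasi-maximum likelihood estimator when certain stochastic volatility models are sampled at increasing frequency.
Theorem \ref{thm:erm} gives this limit for general losses and uniformly over paths, and it supplies the term of order $\hat\alpha^2$.
We are not aware of an earlier result of the form \eqref{eq:intro}.

Second, \citet{N92} shows that misspecified GARCH filters track diffusive volatility, and \citet{NF} derive the asymptotically best gain.
The value of $\alpha$ in Theorem \ref{thm:sv} is the one their theory predicts.
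Their first order criterion leaves $\omega$ and $1-\alpha-\beta$ undetermined.

Third, the stability of least squares fits is classical, the standard example being the Yule--Walker autoregression \citep{BD}.
The square loss case of Theorem \ref{thm:loss}$(i)$ is of this kind, and the main content of that theorem is its converse.
That the best misspecified forecast depends on the Bregman loss is emphasized by \citet{P20}.

Fourth, moment conditions derived from the stationarity of a function of the state are due to \citet{HS}, and \citet{Sor} uses them to approximate the score of a diffusion.
We apply this device to the forecast process instead of the data.

Section \ref{sec:def} sets out the framework, Section \ref{sec:main} states the results and Section \ref{sec:app} applies them.
Section \ref{sec:proof} gives the steps of the argument and Section \ref{sec:end} concludes.
The Appendix contains all proofs.

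\section{Basic Definitions and Assumptions}\label{sec:def}

Let $\mathcal Y$ be $\R$ or $\R_+=[0,\infty)$ and let $\mathcal H$ be its interior.
For $u\in\mathcal H$ put $\br u=1+|u|$ in the first case and $\br u=u+1/u$ in the second. Both functions are convex.
A function on $\mathcal H$ is \emph{tempered} if its absolute value is at most $C\br u^r$ for some $C$ and $r$.
Such constants may change from line to line.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm.

\paragraph{Loss function.}
The Bregman loss generated by $\psi$ is
\[
L(y,u)=\psi(y)-\psi(u)-\psi'(u)(y-u)=\int_y^u(z-y)\psi''(z)\,dz .
\]
At the endpoints of $\mathcal H$ we define $L\in[0,\infty]$ by the integral. When $\mathcal Y=\R_+$ we put $\psi(0)=\psi(0+)$.

\begin{asm}[Loss]\label{a:loss}
The generator $\psi$ is in $C^3(\mathcal H)$, $\psi''>0$, and $\psi'''$ is tempered.
\end{asm}

Then $\psi$, $\psi'$ and $\psi''$ are tempered as well.

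\paragraph{Algorithms.}
A strictly stationary series $\{Y_t,t\in\mathbb Z\}$ with values in $\mathcal Y$ is \emph{regular} if $\E|Y_0|^q<\infty$ for all $q\ge1$, $\E|\psi(Y_0)|<\infty$ and $\mathbb P(Y_1\ne Y_0)>0$.
A rule is a point $\theta=(\omega,\alpha,\beta)$ of $\Theta=\mathcal Y\times[0,\infty)\times[0,1)$.
Its forecast is the stationary solution of \eqref{eq:rule},
\begin{equation}\label{eq:Z}
f_t=b+aZ_t,\qquad Z_t=\sum_{j\ge1}w_jY_{t-j},\qquad w_j=(1-\beta)\beta^{j-1},
\end{equation}
where $b=\omega/(1-\beta)$ and $a=\alpha/(1-\beta)$.
A rule is \emph{optimal} if it minimizes the risk $R(\theta)=\E L(Y_0,f_0)$ over $\Theta$.
We write $\delta=1-\alpha-\beta$, so that
\begin{equation}\label{eq:incr}
f_{t+1}-f_t=\omega-\delta f_t+\alpha(Y_t-f_t).
\end{equation}

\paragraph{Data generating process.}
Slow variation is modeled by a sequence of parameter-driven processes indexed by $n$. The index is usually suppressed.

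\begin{asm}[Persistent hidden process]\label{a:dgp}
For each $n$, $Y_t=H_t+g(H_t)\zeta_t$ and $\E|\psi(Y_0)|<\infty$.
\begin{enumerate}
\item[(i)] The process $\{H_t\}$ is stationary and ergodic with values in $\mathcal H$, and $\sup_n\E\br{H_0}^q<\infty$ for all $q\geq 1$. As $n\to\infty$, $H_1-H_0\to0$ in probability and the law of $H_0$ converges weakly to a nondegenerate law $\pi$.
\item[(ii)] The sequence $\{\zeta_t\}$ is i.i.d.\ and independent of $\{H_t\}$, with mean zero, variance one and all moments finite. The function $g$ is positive, continuous and tempered. Neither $g$ nor the law of $\zeta_0$ depends on $n$.
\item[(iii)] If $\mathcal Y=\R_+$, then $h+g(h)\zeta_0>0$ a.s.\ for each $h>0$, and $\sup_h\E(1+g(h)\zeta_0/h)^{-s}<\infty$ for some $s>0$.
\end{enumerate}
\end{asm}

No Markov property, mixing rate or scaling limit is assumed. We put $V=g^2$.
For volatility we use multiplicative noise $Y_t=H_t\epsilon_t$, for which $V(h)=\tau^2h^2$.

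\begin{asm}[Multiplicative noise]\label{a:noise}
We have $\mathcal Y=\R_+$. The variables $\{\epsilon_t,t\in\mathbb Z\}$ are i.i.d.\ and positive, with mean one, variance $\tau^2>0$, all positive moments finite, and $\E\epsilon_0^{-s}<\infty$ for some $s>0$.
\end{asm}

Squared standard Gaussian variables satisfy this with $\tau^2=2$.

\paragraph{Limit criterion.}
For $x=(w,d)^\top$ define
\begin{equation}\label{eq:J}
J_\pi(x)=\int\Big[\psi''(h)(w-dh)^2+V(h)\frac{\partial}{\partial h}\{\psi''(h)(w-dh)\}\Big]\pi(\mathrm dh).
\end{equation}
Let $e(h)=(1,-h)^\top$ and $\varphi=\psi''e$. Then $J_\pi(x)=x^\top Gx+2x^\top D$, where
\[
G=\int\psi''ee^\top\mathrm d\pi,\qquad D=\frac12\int V\varphi'\,\mathrm d\pi .
\]
The matrix $G$ is positive definite because $\pi$ is nondegenerate.
Hence $J_\pi$ has a unique minimizer $x^*(\pi)=(w^*,d^*)^\top$ over the cone $\mathcal C=\mathcal Y\times\R$.
With $c=\int h\psi''\mathrm d\pi/\int\psi''\mathrm d\pi$, the unconstrained minimizer is
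\begin{equation}\label{eq:explicit}
d^\circ=\frac{\int V\{\psi''+(h-c)\psi'''\}\,\mathrm d\pi}{2\int(h-c)^2\psi''\,\mathrm d\pi},\qquad
w^\circ=c\,d^\circ-\frac{\int V\psi'''\,\mathrm d\pi}{2\int\psi''\,\mathrm d\pi}.
\end{equation}
It equals $x^*(\pi)$ whenever $w^\circ\in\mathcal Y$.

\section{Persistence of Empirical Risk Minimization}\label{sec:main}

Call a loss \emph{stabilizing} if either $\mathcal Y=\R$ and $\psi$ is quadratic, or $\mathcal Y=\R_+$ and $u\psi''(u)$ is nondecreasing.

\begin{thm}\label{thm:loss}
Let Assumption \ref{a:loss} hold.
\begin{enumerate}
\item[(i)] If the loss is stabilizing, every optimal rule for every regular series has $\alpha+\beta\le1$. The inequality is strict if $\omega\in\mathcal H$.
\item[(ii)] If the loss is not stabilizing, there is a bounded regular series, driven by a two-state ergodic Markov chain, for which optimal rules exist and all of them have $\omega\in\mathcal H$ and $\alpha+\beta>1$.
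\end{enumerate}
\end{thm}

Table \ref{tbl} applies the criterion. The Poisson loss is the boundary case.

\begin{table}[ht]
\centering
\caption{The losses of \citet{BL}}\label{tbl}
\medskip
\begin{tabular}{lll}
\hline
Loss & $u\psi''(u)$ & Explosive optimal rule\\
\hline
Gaussian (square) & $2u$ & impossible\\
NEF-GHS & $u/(1+u^2)$ & possible\\
Gamma (QLIKE) & $1/u$ & possible\\
Poisson & $1$ & impossible\\
Negative binomial & $1/(1+u)$ & possible\\
\hline
\end{tabular}
\end{table}

Part $(ii)$ is deduced from the following limit law.

\begin{thm}\label{thm:law}
Let Assumptions \ref{a:loss} and \ref{a:dgp} hold. For all large $n$ an optimal rule exists. Every sequence of optimal rules satisfies $\alpha>0$ for large $n$, $\alpha\to0$, and
\[
\frac{\omega}{\alpha^2}\to w^*,\qquad \frac{1-\alpha-\beta}{\alpha^2}\to d^* .
\]
\end{thm}

We now turn to a sample of size $T$.
Fix $\Lambda>1$ and a sequence $\eta_T\to0$.
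Let $\mathcal P_T$ be the set of paths $(H_1,\dots,H_T)\in[1/\Lambda,\Lambda]^T$ whose empirical distribution $\pi_T$ has variance at least $1/\Lambda$ and which satisfy
\[
\frac1T\sum_{t<T}|H_{t+1}-H_t|\le\eta_T .
\]
Given a path, let $Y_t=H_t\epsilon_t$ and start \eqref{eq:rule} from a fixed $f_1>0$.
An empirical risk minimizer (ERM) is any minimizer $\hat\theta$ of
$R_T(\theta)=T^{-1}\sum_{t=1}^TL(Y_t,f_t)$ over $[0,\infty)^2\times[0,1]$.

\begin{thm}\label{thm:erm}
Let Assumptions \ref{a:loss} and \ref{a:noise} hold. Suppose that $\int_1^\infty u\psi''(u)\,du=\infty$ and that $\E|\psi(h\epsilon_0)|<\infty$ for all $h>0$.
Then an ERM exists for $T\ge2$.
There are random variables $\xi_T\to0$ a.s.\ and $W_T=O_p(1)$, which are functions of the noise alone, with the following property.
Almost surely, for all large $T$, every path in $\mathcal P_T$ and every ERM satisfy $\hat\alpha\le\xi_T$ and
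\[
\left|\begin{pmatrix}\hat\omega\\ 1-\hat\alpha-\hat\beta\end{pmatrix}-\hat\alpha^2x^*(\pi_T)\right|\le\xi_T\hat\alpha^2+\frac{W_T}T .
\]
\end{thm}

All the losses in Table \ref{tbl} meet these conditions.
Since the bound is uniform, the path may depend on the noise in any way, so leverage is allowed.
A sampled c\`adl\`ag volatility path on $[0,1]$ that is bounded away from zero and not a.e.\ constant lies in $\mathcal P_T$ for large $T$ and suitable $\Lambda$ and $\eta_T$.

\subsection{Additional Discussion}

The term in $\hat\alpha^2$ dominates the remainder in Theorem \ref{thm:erm} when $T\hat\alpha^2\to\infty$.
A simple sufficient condition, verified in the Appendix, is
\begin{equation}\label{eq:moves}
\liminf_T\frac1T\sum_{t\le T-k_T}|H_{t+k_T}-H_t|>0\quad\text{for some } k_T=o(\sqrt T).
\end{equation}
When $T\hat\alpha^2$ stays bounded the theorem gives $1-\hat\alpha-\hat\beta=O_p(1/T)$, but it does not give the sign.

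The criterion \eqref{eq:J} has a statistical interpretation when the loss is the quasi-likelihood of the noise, that is, when $V\psi''$ is constant.
Let $q_x\propto V^{-1}\exp\int2(w-dh)/V$ be the invariant density of the diffusion with drift $w-dh$ and variance $V(h)$, and let $l=(\log q_x)'$.
Up to a positive factor and an additive constant, $J_\pi(x)=\int\{Vl^2+2(Vl)'\}\mathrm d\pi$.
This is a weighted score matching criterion in the sense of \citet{Hyv}.
Thus minimizing the 1-step-ahead loss spends $\omega$ and $1-\alpha-\beta$ on fitting the marginal law of the hidden process.
For the QLIKE loss, $q_x$ is the inverse gamma law of \citet{N90a}.

In Theorem \ref{thm:law} any excess of $\alpha+\beta$ over one is small.
In general, neither the excess nor the cost of forbidding it is bounded.

\begin{prop}\label{prop:price}
For the QLIKE loss and every $B>0$ there is a regular series such that
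$\inf_{\theta\in\Theta:\,\alpha+\beta\le B}R(\theta)\ge\inf_{\theta\in\Theta}R(\theta)+B$.
\end{prop}

\section{Applications}\label{sec:app}

\paragraph{Forecasting volatility with a homogeneous loss.}
Let $Y_t=H_t\epsilon_t$ and $\psi''(u)=u^{-p}$ with $p\le2$.
This family \citep{P11} contains the square ($p=0$), Poisson ($p=1$) and QLIKE ($p=2$) losses.
Put $M_j=\int h^j\mathrm d\pi$ and $r_p=M_{1-p}^2/(M_{-p}M_{2-p})$, which lies in $(0,1)$ by the Cauchy--Schwarz inequality.
Substitution in \eqref{eq:explicit} gives $w^\circ>0$ and
\begin{equation}\label{eq:power}
w^*=\frac{\tau^2}2\,\frac{M_{1-p}}{M_{-p}(1-r_p)},\qquad
d^*=\frac{\tau^2}2\Big(\frac1{1-r_p}-p\Big).
\end{equation}
For the QLIKE loss this is $d^*=\tau^2(\kappa^*-1)/2$, where
\[
\kappa^*=\frac{M_{-1}^2}{M_{-2}-M_{-1}^2}.
\]
Taking $\tau^2=2$ gives \eqref{eq:intro}.
The best rule is eventually explosive if the coefficient of variation of $1/H$ exceeds one.

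\paragraph{The tails of the fitted model.}
Suppose a rule is read as a GARCH(1,1) model with squared innovations $\epsilon_t$.
The model is strictly stationary if $\E\log(\beta+\alpha\epsilon_0)<0$ \citep{N90b}, which is compatible with $\alpha+\beta>1$.
For Gaussian innovations its conditional variance has a Pareto tail, whose index is the positive root $\kappa$ of $\E(\beta+\alpha\epsilon_0)^\kappa=1$ \citep{Kesten,Goldie}.

\begin{cor}\label{cor:tail}
Let $Y_t=H_t\epsilon_t$ satisfy Assumptions \ref{a:dgp} and \ref{a:noise}, and take optimal rules for the QLIKE loss.
For large $n$ we have $\E\log(\beta+\alpha\epsilon_0)<0$ and there is a unique positive root $\kappa$. Moreover $\kappa\to\kappa^*$.
\end{cor}

For example, let volatility switch rarely between $H=1$, with stationary probability $1/10$, and $H=9$.
Returns then have Gaussian tails, yet $\kappa^*=9/16$ and the fitted model has infinite variance.

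\paragraph{The log-normal stochastic volatility model.}
Consider the model of the second application in \citet{BL},
\[
Y_t=H_t\epsilon_t,\qquad \log H_t=\mu+\varrho(\log H_{t-1}-\mu)+\sqrt{v(1-\varrho^2)}\,z_t ,
\]
where $\{z_t\}$ is i.i.d.\ standard Gaussian and independent of $\{\epsilon_t\}$. Here $v>0$ is the variance of $\log H_t$.

\begin{thm}\label{thm:sv}
Let Assumption \ref{a:noise} hold and let $\psi''(u)=u^{-p}$ with $p\le2$. Fix $\mu$ and $v$. As $\varrho\uparrow1$, optimal rules exist and satisfy
\[
\frac{\alpha^2}{1-\varrho}\to\frac{2v}{\tau^2},\qquad
\frac{\omega}{1-\varrho}\to\frac{v\,e^{\mu+v(1/2-p)}}{1-e^{-v}},\qquad
\frac{1-\alpha-\beta}{1-\varrho}\to v\Big(\frac1{1-e^{-v}}-p\Big).
\]
\end{thm}

All these losses choose the same gain $\alpha$, but they choose different persistence.
With conditionally Gaussian returns the kurtosis is $\mathcal K=3e^v$, and for the QLIKE loss
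\[
\frac{1-\alpha-\beta}{1-\varrho}\to\frac{6-\mathcal K}{\mathcal K-3}\,\log\frac{\mathcal K}3 .
\]
The limit equals $v/(e^v-1)-v<1$, so $\alpha+\beta>\varrho$ for $\varrho$ near one, whatever the value of $v$. It is negative exactly when $\mathcal K>6$.

\section{Proof of Theorems \ref{thm:loss}--\ref{thm:erm}}\label{sec:proof}

\subsection{Balance Equations}

The first tool is an elementary consequence of stationarity.
It proves the half line case of Theorem \ref{thm:loss}$(i)$, and it is also used to show that optimal rules exist.

\begin{lemma}\label{lem:mono}
Let $X_0$ and $X_1$ have the same law on $\mathcal Y$, with all moments finite. Let $\phi:\mathcal Y\to\R$ be nondecreasing and of polynomial growth. Then $\E[\phi(X_0)(X_1-X_0)]\le0$.
\end{lemma}

The second tool is stated so that $\E$ may be either a stationary expectation or a sample average.
Let $\Phi$ be a primitive of $\varphi$.
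For each $n$, let $(\omega,\alpha,\beta)$ satisfy $\alpha\ge0$ and $x=(\omega,\delta)^\top\in\mathcal C$.
Let $f$ and $Y$ be random variables such that $f$ and $f^+=\omega+\alpha Y+\beta f$ take values in $\mathcal H$.

\begin{cond}[Tracking with error $\varepsilon_n$]\label{cond}
\leavevmode
\begin{enumerate}
\item[(i)] $(\omega,\alpha,\beta)\to(0,0,1)$.
\item[(ii)] $(f,Y)$ converges in law to $(H,H+g(H)\zeta_0)$, where $H\sim\pi$ is independent of $\zeta_0$. For every $q\geq 1$, $\limsup_n\E[\br f^q+\br{f^+}^q+|Y|^q]<\infty$.
\item[(iii)] For large $n$ there is a vector $\nu$, with $\nu^\top x=0$ and $\nu^\top z\ge0$ for all $z\in\mathcal C$, such that
\[
\big|\E[\Phi(f^+)-\Phi(f)]\big|\le\varepsilon_n,\qquad
\big|\alpha\E[\varphi(f)(f-Y)]-\nu\big|\le\varepsilon_n .
\]
\end{enumerate}
\end{cond}

Part $(iii)$ asks for approximate stationarity and approximate first order conditions. The vector $\nu$ is the multiplier of the constraint $\omega\in\mathcal Y$.

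\begin{prop}\label{prop:key}
Under Assumption \ref{a:loss} and Condition \ref{cond}, for large $n$,
\[
|x-\alpha^2x^*(\pi)|\le o(1)\,\alpha^2+4\varepsilon_n/\lambda_{\min}(G).
\]
\end{prop}

\subsection{Locating the Minimizers}

It remains to verify Condition \ref{cond} for global minimizers.

\begin{prop}\label{prop:pop}
Under Assumptions \ref{a:loss} and \ref{a:dgp}, optimal rules exist for large $n$.
Along any sequence of them, $\alpha>0$ eventually, $\|f_0-H_0\|_2\to0$, and $(f_0,Y_0)$ satisfies Condition \ref{cond} with $\varepsilon_n=0$.
\end{prop}

Let $\E_T$ denote the average over $t\in\{1,\dots,T\}$.

\begin{prop}\label{prop:sample}
Under the assumptions of Theorem \ref{thm:erm} there are variables $W_T'=O_p(1)$, functions of the noise alone, such that the following holds almost surely.
Take any sequence of sample sizes $T\to\infty$, paths in $\mathcal P_T$ and ERMs, with $\pi_T\to\pi$ weakly.
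Then $\E_T|f_t-H_t|\to0$, and under $\E_T$ the pair $(f_t,Y_t)$ satisfies Condition \ref{cond} with error $W_T'/T$.
\end{prop}

Theorem \ref{thm:law} is the combination of Propositions \ref{prop:key} and \ref{prop:pop}.
Theorem \ref{thm:erm} follows from Propositions \ref{prop:key} and \ref{prop:sample} by compactness.
Theorem \ref{thm:loss}$(ii)$ follows by choosing $\pi$ and $V$ so that $d^*<0$.

\section{Conclusions}\label{sec:end}

Whether a stationary series can have an explosive best forecast is a property of the loss.
Under the square and Poisson losses it cannot.
Under the QLIKE loss it can, and this happens in the standard stochastic volatility model.
When the hidden process is persistent, the ratio $(1-\alpha-\beta)/\alpha^2$ describes its marginal distribution.
An estimate of $\alpha+\beta$ above one is therefore not in itself evidence of nonstationarity or of infinite variance.
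We have treated first order rules with one regime, and we do not know the corresponding classification for threshold or higher order rules.

\appendix

\section{Proofs of Section \ref{sec:proof}}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
By monotonicity, $\phi(X_0)(X_1-X_0)\le\int_0^{X_1}\phi-\int_0^{X_0}\phi$. The right side has mean zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
By \eqref{eq:incr}, $\Delta=f^+-f=e(f)^\top x+\alpha(Y-f)$. Taylor's formula gives
\[
\E[\Phi(f^+)-\Phi(f)]=\E[\psi''(f)e(f)e(f)^\top]\,x-\alpha\E[\varphi(f)(f-Y)]+\E[\Delta^2Q],
\]
where $Q=\int_0^1(1-u)\varphi'(f+u\Delta)\,du$.
We have $|Q|\le C(\br f+\br{f^+})^r$, and $\Delta\to0$ in probability.
By Condition \ref{cond}$(ii)$ and uniform integrability, the matrix in the display tends to $G$ and $\E[(Y-f)^2Q]\to D$. Hence
\[
\E[\Delta^2Q]=\alpha^2\E[(Y-f)^2Q]+O(|x|^2+\alpha|x|)=\alpha^2D+o(1)(\alpha^2+|x|).
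\]
Condition \ref{cond}$(iii)$ now yields $Gx+\alpha^2D=\nu+\rho$ with $|\rho|\le2\varepsilon_n+o(1)(\alpha^2+|x|)$.

Let $\nu^*=Gx^*+D$. Since $x^*$ minimizes $J_\pi$ over the convex cone $\mathcal C$, we have $\nu^{*\top}x^*=0$ and $\nu^{*\top}z\ge0$ for $z\in\mathcal C$.
Put $y=x-\alpha^2x^*$. Then $Gy=\nu-\alpha^2\nu^*+\rho$ and
\[
y^\top(\nu-\alpha^2\nu^*)=-\alpha^2(\nu^\top x^*+\nu^{*\top}x)\le0 .
\]
Therefore $\lambda_{\min}(G)|y|\le|\rho|\le2\varepsilon_n+o(1)(\alpha^2+|y|)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
Since $\E[Y_0\mid H_0,f_0]=H_0$, we have
\begin{equation}\label{eq:pyth}
R(\theta)=\E L(Y_0,H_0)+\mathcal E(\theta),\qquad \mathcal E(\theta)=\E L(H_0,f_0).
\end{equation}
This identity extends to the forecast $0$ on the half line: either $\psi'(0+)$ is finite and the same algebra applies, or both sides are infinite.

\emph{Step 1: moments.}
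We have $\|Z_0\|_q\le\|Y_0\|_q\le C_q$ for all $n$ and $\beta$.
Suppose $\mathcal Y=\R_+$ and $q(1-\beta)\le s$. The inequality of arithmetic and geometric means, used twice, gives
\[
Z_0^{-q}\le\prod_jY_{-j}^{-qw_j}\le\Big(\sum_jw_jH_{-j}^{-q}\Big)\prod_j(Y_{-j}/H_{-j})^{-qw_j}.
\]
Given $\{H_t\}$, the factors of the last product are independent.
By Jensen's inequality and Assumption \ref{a:dgp}$(iii)$ their conditional means are at most $C^{qw_j/s}$.
Fatou's lemma then bounds $\E Z_0^{-q}$ by $C^{q/s}\E H_0^{-q}$.
So, for either choice of $\mathcal Y$, there are $C_q<\infty$ and $\beta_q<1$ such that
\begin{equation}\label{eq:mom}
\E\br{Z_0}^q\le C_q\quad\text{for all $n$ and all }\beta\ge\beta_q .
\end{equation}

\emph{Step 2: $\inf_\Theta\mathcal E\to0$.}
Take $b=0$, $a=1$ and a fixed $\beta$ near one. Write
\[
Z_0-H_0=\sum_jw_j(H_{-j}-H_0)+\sum_jw_jg(H_{-j})\zeta_{-j}.
\]
The first sum tends to zero in $L_2$. The second has second moment at most $C(1-\beta)$.
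Now $L(h,u)\le C(\br h+\br u)^r|u-h|$, so \eqref{eq:mom} and the Cauchy--Schwarz inequality give $\limsup_n\mathcal E\le C\sqrt{1-\beta}$. Let $\beta\uparrow1$.

\emph{Step 3: nearly optimal rules.}
Take any rules $\theta_n$ with $\mathcal E(\theta_n)\to0$.
The loss $L(h,u)$ is bounded away from zero when $h$ lies in a compact subset of $\mathcal H$ and $|u-h|$ is bounded away from zero.
Thus $f_0-H_0\to0$ in probability.

We have $Z_1-Z_0=(1-\beta)(Y_0-Z_0)$. Lemma \ref{lem:mono} with $\phi(z)=\tanh(b+az)$ therefore gives
$\E[\tanh(f_0)(H_0-Z_0)]=\E[\tanh(f_0)(Y_0-Z_0)]\le0$.
With $m_n=\E H_0=\E Z_0$ it follows that
\begin{equation}\label{eq:spread}
\E|Z_0-m_n|\ge\E[\tanh(f_0)(H_0-m_n)]\to\Cov_\pi(\tanh H,H)>0 .
\end{equation}
Suppose $a\to\infty$ along a subsequence. Then $Z_0+b/a=f_0/a\to0$ in probability.
As $Z_0$ is bounded in $L_2$, the ratio $b/a$ is bounded and the convergence holds in $L_1$. This contradicts \eqref{eq:spread}.
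Suppose $a\to0$ along a subsequence. Then $H_0-b\to0$ in probability, which contradicts the nondegeneracy of $\pi$.
So $a$ is eventually bounded away from $0$ and $\infty$, and $b=f_0-aZ_0$ is bounded.

It follows that $f_0$ is bounded in every $L_q$, and so $\|f_0-H_0\|_2\to0$.
The variable $Y_0-H_0$ is orthogonal to $1$, $f_0$, $H_0$ and $H_1$. Hence
\[
\alpha\E V(H_0)=\E[(f_1-H_1)(Y_0-H_0)]\to0 .
\]
Since $\E V(H_0)\to\int V\mathrm d\pi>0$, we get $\alpha\to0$. Then $1-\beta=\alpha/a\to0$ and $\omega=b(1-\beta)\to0$.
Finally $\br{f_0}\le C\br{Z_0}$, so \eqref{eq:mom} completes the verification of Condition \ref{cond}$(i)$ and $(ii)$.

\emph{Step 4: existence.}
Let $\Theta_n=\{\theta:\mathcal E(\theta)\le\inf\mathcal E+1/n\}$.
Step 3 applies to every selection from these sets. So there is a $C$ such that, for large $n$, every rule in $\Theta_n$ has $a+|b|\le C$ and $\E|Z_0-m_n|\ge1/C$.
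For fixed $n$ the series $\{Y_t\}$ is ergodic, so $Z_0\to m_n$ in $L_1$ as $\beta\uparrow1$.
Thus $\Theta_n$ lies in a compact subset of $\Theta$.
By Fatou's lemma $\mathcal E$ is lower semicontinuous, so it attains its infimum.

\emph{Step 5: first order conditions.}
Let $\theta$ be optimal and $n$ large. By \eqref{eq:mom} we may differentiate $R$ under the expectation with respect to $a$ and $b\in\mathcal Y$.
Rescaling $(b,a)$ is feasible in both directions, so $\E[f_0\psi''(f_0)(f_0-Y_0)]=0$.
Varying $b$ gives $\E[\psi''(f_0)(f_0-Y_0)]\ge0$, with equality if $\omega\in\mathcal H$.
Thus $\nu=\alpha\E[\varphi(f_0)(f_0-Y_0)]$ has the required properties.
By stationarity $\E\Phi(f_1)=\E\Phi(f_0)$, so Condition \ref{cond}$(iii)$ holds with $\varepsilon_n=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
\emph{Step 1: an envelope.}
For an integer $k_0\ge1$ put $A_{t,k}=k^{-1}\sum_{j=1}^k\epsilon_{t-j}$ and
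\[
U_t=\max\Big\{1,\ \sup_{k\ge1}A_{t,k},\ \sup_{k\ge k_0}A_{t,k}^{-1}\Big\}.
\]
The first supremum has all moments by the maximal ergodic inequality.
For the second, comparison with the geometric mean and Markov's inequality give $\mathbb P(A_{t,k}\le u)\le(u^s\E\epsilon_0^{-s})^k$.
Summing over $k\ge k_0$ shows that $\E U_0^q<\infty$ whenever $q<sk_0$.

For any rule let $\gamma=\omega+\alpha$, $N_t=\sum_{j=1}^{t-1}\beta^{j-1}$ and $P_t=\beta^{t-1}+\gamma N_t$. We have
\[
f_t=\beta^{t-1}f_1+\omega N_t+\alpha\sum_{j=1}^{t-1}\beta^{j-1}H_{t-j}\epsilon_{t-j}.
\]
The partial sums $kA_{t,k}$ lie between $(k-k_0)^+/U_t$ and $kU_t$, and the weights $\beta^{j-1}$ are nonincreasing.
With $\Lambda_1=\max(\Lambda,f_1,1/f_1)$, summation by parts gives
\begin{equation}\label{eq:env}
\frac{P_t-\gamma k_0}{\Lambda_1U_t}\le f_t\le\Lambda_1U_tP_t,\qquad1\le t\le T+1 .
\end{equation}

Fix a realization of the noise for which the empirical laws of all finite blocks converge, as do the countably many ergodic averages used below. This event has probability one and does not involve the paths.

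\emph{Step 2: local limits.}
For any sequence of rules, consider the law of $(H_{t+j},\epsilon_{t+j},f_{t+j})_{j\in\mathbb Z}$ when $t$ is uniform on $\{1,\dots,T\}$.
We set $H$ and $f$ equal to one where they are undefined, and we let $f$ take values in the compact space $[0,\infty]$.
These laws are tight, and each of their limit points is stationary.
In a limit point the noise is i.i.d.\ with its original law. By the definition of $\mathcal P_T$, the hidden process equals a single variable $H\sim\pi$ at all times.
Any shift invariant variable is independent of the noise, because its conditional law given the noise is an invariant function of an ergodic sequence. In particular this holds for $H$.

\emph{Step 3: a comparison rule.}
Let $R^*=\E L(H\epsilon_0,H)$, and take the rule $(0,\lambda,1-\lambda)$ with $0<\lambda\le1/(2k_0)$.
Then $P_t=1$, so $\br{f_t}\le CU_t$ by \eqref{eq:env}. By convexity of $\psi$,
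\[
L(Y_t,f_t)\le|\psi(\epsilon_t/\Lambda)|+|\psi(\Lambda\epsilon_t)|+CU_t^r(1+\epsilon_t).
\]
For large $k_0$ the right side is stationary and integrable, so the losses are uniformly integrable under $\E_T$.
In any local limit the forecast at time zero is $H\bar\epsilon$, where $\bar\epsilon=\lambda\sum_{j\geq 1}(1-\lambda)^{j-1}\epsilon_{-j}$.
The empirical risk of this rule therefore tends to $\E L(H\epsilon_0,H\bar\epsilon)$.
As $\lambda\to0$ we have $\bar\epsilon\to1$ in probability and $1/(2U_0)\le\bar\epsilon\le U_0$.
Dominated convergence yields $\limsup_TR_T(\hat\theta)\le R^*$.

\emph{Step 4: tracking.}
From now on the rules are the ERMs. Consider a local limit, and call its forecast coordinates $F_j$.
The function $L$ is lower semicontinuous on $(0,\infty)\times[0,\infty]$, so $\E L(H\epsilon_0,F_0)\le R^*$.
By assumption $L(y,\infty)=\infty$, so $F_0$ is finite.
Since $f_{t+1}\ge\hat\omega+\hat\alpha\epsilon_t/\Lambda$, the ERMs are bounded along the subsequence.
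Passing to a further subsequence, they converge to some $(\omega_0,\alpha_0,\beta_0)$, and
\[
F_{j+1}=\omega_0+\alpha_0H\epsilon_j+\beta_0F_j .
\]
If $\beta_0<1$, then $F_0$ is a function of $H$ and of the noise before time zero.
If $\beta_0=1$, then $\{F_j\}$ is stationary and nondecreasing, hence constant in $j$, and $(H,F_0)$ is shift invariant.
In both cases $\epsilon_0$ is independent of $(H,F_0)$.
As in \eqref{eq:pyth}, $\E L(H\epsilon_0,F_0)=R^*+\E L(H,F_0)$. It follows that $F_j=H$ for all $j$.

The recursion becomes $H=\omega_0+\alpha_0H\epsilon_0+\beta_0H$. As $\epsilon_0$ and $H$ are independent and nondegenerate, $(\omega_0,\alpha_0,\beta_0)=(0,0,1)$.
All limit points agree. So along the whole sequence $\hat\theta\to(0,0,1)$, and $(H_t,f_t,Y_t)$ converges in law to $(H,H,H\epsilon_0)$.

\emph{Step 5: moments.}
We drop the hats. Choose an integer $u$ with $\mathbb P(U_0\le u)>3/4$.
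By Step 4, for large $T$ there is a time $t^*\in[T/2+1,T]$ with $U_{t^*}\le u$ and $1/(2\Lambda)\le f_{t^*}\le2\Lambda$.
Since $\gamma\to0$, \eqref{eq:env} bounds $P_{t^*}$ above and away from zero. Next,
\[
P_{2t-1}=\beta^{2(t-1)}+\gamma N_t(1+\beta^{t-1})\in\big[\min(P_t^2/4,P_t/2),\,2P_t\big].
\]
The sequence $P_t$ is monotone with $P_1=1$, because $P_{t+1}=\beta P_t+\gamma$. Also $2t^*-1\ge T+1$.
So $1/C\le P_t\le C$ for all $t\le T+1$, and for large $T$
\begin{equation}\label{eq:env2}
\br{f_t}\le CU_t\quad(1\le t\le T+1),\qquad \alpha N_{T+1}\le C .
\end{equation}
Here $C$ depends only on $k_0$, $\Lambda$, $f_1$ and the law of the noise.
As $k_0$ is arbitrary, the moment bounds of Condition \ref{cond}$(ii)$ follow. So does $\E_T|f_t-H_t|\to0$.

\emph{Step 6: first order conditions.}
Let $\ell_t=\psi''(f_t)(f_t-Y_t)$.
Varying $\omega$ gives $\E_T[\ell_tN_t]\ge0$, with equality if $\omega>0$.
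Rescaling $(\omega,\alpha)$ gives $\E_T[\ell_t(f_t-\beta^{t-1}f_1)]=0$.
Put $\nu=(\alpha(1-\beta)\E_T[\ell_tN_t],0)^\top$, which has the required properties.
Since $(1-\beta)N_t=1-\beta^{t-1}$,
\[
\alpha\E_T[\varphi(f_t)(f_t-Y_t)]-\nu=e(f_1)\,\frac\alpha T\sum_{t=1}^T\beta^{t-1}\ell_t .
\]
Also $\E_T[\Phi(f_{t+1})-\Phi(f_t)]=\{\Phi(f_{T+1})-\Phi(f_1)\}/T$.
By \eqref{eq:env2} and summation by parts, both vectors have norm at most $W_T'/T$, where
\[
W_T'=C\Big\{U_{T+1}^r+\sup_{k\ge1}\frac1k\sum_{t=1}^kU_t^r(1+\epsilon_t)\Big\}.
\]
Here $r$ depends only on $\psi$, we fix $k_0>r/s$, and $C$ does not depend on the paths or the realization.
The first term is stationary and the second is finite by the ergodic theorem. Hence $W_T'=O_p(1)$.
\end{proof}

\section{Proofs of Sections \ref{sec:main} and \ref{sec:app}}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By Proposition \ref{prop:pop}, Proposition \ref{prop:key} applies with $\varepsilon_n=0$. Divide its conclusion by $\alpha^2$.
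\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
$(i)$ An optimal rule has finite risk, since the constant forecast $1$ does. If $\alpha=0$ then $\alpha+\beta<1$, so assume $\alpha>0$.

Let $\mathcal Y=\R$ and let $\psi$ be quadratic. Then $Y_0-f_0$ is orthogonal to $1$ and $f_0$. By \eqref{eq:incr} and stationarity,
\[
\delta\Var f_0=-\Cov(f_0,f_1-f_0)=\tfrac12\E(f_1-f_0)^2 .
\]
The right side is positive, since otherwise $f_t$, and hence $Y_t$, would be constant in time. So $\delta>0$.

Let $\mathcal Y=\R_+$. Put $\phi(u)=u\psi''(u)$ for $u>0$ and $\phi(0)=0$. This function is nondecreasing and of polynomial growth.
We have $\partial_\lambda L(y,\lambda u)=\lambda^{-1}\phi(\lambda u)(\lambda u-y)$, so optimality under rescaling of $(\omega,\alpha)$ gives $\E[\phi(f_0)(Y_0-f_0)]=0$.
By Lemma \ref{lem:mono} and \eqref{eq:incr},
\[
0\ge\E[\phi(f_0)(f_1-f_0)]=\omega\E\phi(f_0)-\delta\E[f_0\phi(f_0)] .
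\]
Both expectations on the right are positive. Thus $\delta\ge0$, with strict inequality if $\omega>0$.

$(ii)$ If $\mathcal Y=\R$, choose $h_1$ with $\psi'''(h_1)\ne0$.
If $\mathcal Y=\R_+$, choose $h_1$ with $\psi''(h_1)+h_1\psi'''(h_1)<0$, so that $\psi'''(h_1)<0$.
In both cases $c_1=h_1+\psi''(h_1)/\psi'''(h_1)$ belongs to $\mathcal H\setminus\{h_1\}$.
Choose $h_0\in\mathcal H$ so that $c_1$ lies strictly between $h_0$ and $h_1$. Let $\pi$ put mass $\pi_1$ on $h_1$ and the rest on $h_0$.
As $\pi_1$ goes from $0$ to $1$, the number $c$ moves continuously and strictly monotonically from $h_0$ to $h_1$.

First evaluate \eqref{eq:explicit} with $V(h_0)=0$ and $V(h_1)=1$.
The numerator of $d^\circ$ is $\pi_1\psi'''(h_1)(c_1-c)$, which changes sign at $c=c_1$.
At that point $w^\circ=-\pi_1\psi'''(h_1)/(2\int\psi''\mathrm d\pi)$, which is positive if $\mathcal Y=\R_+$.
A nearby value of $\pi_1$ therefore has $d^\circ<0$ and $w^\circ\in\mathcal H$.
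Both properties persist when $V(h_0)$ is made small and positive, and when $V$ is then multiplied by any positive constant.

We may thus extend $g=\sqrt V$ to a positive, continuous and bounded function on $\mathcal H$, with $g(h)\le h/2$ if $\mathcal Y=\R_+$.
Let $\zeta_t$ be uniform on $[-\sqrt3,\sqrt3]$.
Let $H_t$ be the stationary chain that is redrawn from $\pi$ with probability $1/n$ and otherwise stays where it is.
Assumption \ref{a:dgp} holds, and Theorem \ref{thm:law} gives the claim for any large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
The empirical risk is lower semicontinuous, and it tends to infinity with $\omega+\alpha$ because $f_2$ does. So an ERM exists.

The laws on $[1/\Lambda,\Lambda]$ with variance at least $1/\Lambda$ form a compact set.
On this set $x^*$ is continuous and $\lambda_{\min}(G)\ge\underline\lambda>0$.
Put $W_T=4W_T'/\underline\lambda$ and $\hat x=(\hat\omega,1-\hat\alpha-\hat\beta)^\top$.
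Let $\xi_T$ be the supremum over paths and ERMs of
\[
\hat\alpha+\hat\alpha^{-2}\big(|\hat x-\hat\alpha^2x^*(\pi_T)|-W_T/T\big)^+,
\]
with $0/0=0$. It is measurable for the completed probability measure.
Suppose $\xi_T\not\to0$ for a realization covered by Proposition \ref{prop:sample}.
Then there is a sequence of paths and ERMs along which the displayed quantity is bounded away from zero and $\pi_T$ converges.
This contradicts Propositions \ref{prop:sample} and \ref{prop:key}.

Finally we verify the claim made about \eqref{eq:moves}.
By \eqref{eq:incr}, \eqref{eq:env2} and the bound just proved, $\E_T|f_{t+1}-f_t|\le C(\hat\alpha+W_T/T)$ for large $T$.
Since $\E_T|f_t-H_t|\to0$, \eqref{eq:moves} implies that $k_T(\hat\alpha+W_T/T)$ is bounded away from zero.
Hence $T\hat\alpha^2\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price}]
Let $Y_t$ cycle through $1,A,A^2,A^3$ with a uniform random phase, where $A$ is large. Recall that $L(y,u)=y/u-\log(y/u)-1$.
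The rule $(0,A,0)$ errs once per cycle, and its risk is $L(1,A^4)/4<\log A$.

Suppose $\alpha+\beta\le B$ and $R(\theta)\le2\log A$.
Each of the four losses in a cycle is at most $8\log A$. Since $L(y,u)\ge y/(2u)-1$, we get $Y_t/f_t\le\bar r=2+16\log A$.
As $\omega\le f_t$, it follows that $f_{t+1}\le(1+B\bar r)f_t$.
At the peak of the cycle the forecast is at least $A^3/\bar r$. Working backwards, $f_t\ge A^3/\{\bar r(1+B\bar r)^3\}$ at all times.
Now $L(y,u)\ge\log(u/y)-1$ gives $R(\theta)\ge\frac32\log A-O(\log\log A)$.
So every rule with $\alpha+\beta\le B$ has excess risk at least $\frac12\log A-O(\log\log A)$. Let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Write $\beta+\alpha\epsilon_0=1-\delta+\alpha(\epsilon_0-1)$, which is at least $1/2$ for large $n$.
For fixed $k>0$, Taylor's formula and Theorem \ref{thm:law} give
\[
\E(\beta+\alpha\epsilon_0)^k=1+\tfrac12\alpha^2\tau^2k(k-\kappa^*)+o(\alpha^2).
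\]
The left side is strictly convex in $k$ and equals one at $k=0$.
It is eventually below one at any fixed $k\in(0,\kappa^*)$ and above one at any fixed $k>\kappa^*$.
So its derivative at zero is negative, and its unique positive crossing of one tends to $\kappa^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sv}]
Assumption \ref{a:dgp} holds along any sequence $\varrho\uparrow1$.
Here $r_p=e^{-v}$ and $M_{1-p}/M_{-p}=e^{\mu+v(1/2-p)}$.
By Theorem \ref{thm:law} and \eqref{eq:power} it suffices to prove the first limit.
Put $\lambda=1-\beta=\alpha+\delta$.
Theorem \ref{thm:law} gives $\lambda\sim\alpha$, $a=1+O(\lambda)$ and $b=O(\lambda)$.
With Proposition \ref{prop:pop} this implies $\|Z_0-H_0\|_2\to0$.

We first show that $(1-\varrho)/\lambda\to0$.
Fix $\varepsilon\in(0,1)$ and let $k=\lceil\varepsilon/(1-\varrho)\rceil$.
Since $\|Z_1-Z_0\|_2\le C\lambda$, we have $\|H_k-H_0\|_2\le Ck\lambda+o(1)$.
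On the other hand, $\|H_k-H_0\|_2^2=2e^{2\mu+v}(e^v-e^{v\varrho^k})$ has a limit of at least $\varepsilon/C$.
So $\liminf\lambda/(1-\varrho)\ge1/(C\sqrt\varepsilon)$, and $\varepsilon$ is arbitrary.

Now consider any rules with $a=1+O(\lambda)$, $b=O(\lambda)$ and $\varsigma^2=\lambda+(1-\varrho)/\lambda\to0$.
Put $X_j=\log(H_{-j}/H_0)$, a centered Gaussian variable with variance at most $2v\min\{1,j(1-\varrho)\}$.
Let $S_1=\sum_jw_j(\epsilon_{-j}-1)$ and $S_2=\sum_jw_jX_j$. Then
\[
\frac{Z_0}{H_0}-1=S_1+S_2+\sum_jw_j(e^{X_j}-1-X_j)+\sum_jw_j(e^{X_j}-1)(\epsilon_{-j}-1).
\]
Let $q\ge2$. The third term has $L_q$ norm at most $C(1-\varrho)\sum_jjw_j=C(1-\varrho)/\lambda$.
By the Marcinkiewicz--Zygmund inequality, applied conditionally on $\{H_t\}$, the fourth has norm at most $C\{(1-\varrho)\sum_jjw_j^2\}^{1/2}\le C\sqrt{1-\varrho}\le C\varsigma^2$.
Thus $u=f_0/H_0-1$ satisfies $\|u-S_1-S_2\|_q=O(\varsigma^2)$.

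The variable $S_1$ is centered and independent of $\{H_t\}$, with $\E S_1^2=\tau^2\lambda/(2-\lambda)$ and $\|S_1\|_q=O(\sqrt\lambda)$.
The pair $(S_2,\log H_0)$ is Gaussian, and summing geometric series gives
\[
\Var S_2=\frac{2v(1-\varrho)}{(1+\beta)(1-\beta\varrho)}\sim\frac{v(1-\varrho)}\lambda,\qquad
\Cov(S_2,\log H_0)=-\frac{v(1-\varrho)}{1-\beta\varrho}=O(\varsigma^2).
\]
Hence $\|u\|_q=O(\varsigma)$. Weighting by $H_0^{2-p}$ leaves the variance of $S_2$ unchanged and shifts its mean by $O(\varsigma^2)$.
By homogeneity and Taylor's formula,
\[
L(H_0,f_0)=H_0^{2-p}\{u^2/2+O(|u|^3\br{f_0/H_0}^r)\}.
\]
Using \eqref{eq:mom} and H\"older's inequality for the remainder, we obtain
\[
\mathcal E(\theta)=\frac{M_{2-p}}2\Big\{\frac{\tau^2\lambda}2+\frac{v(1-\varrho)}\lambda\Big\}(1+o(1)).
\]
This expansion applies to the optimal rules. It also applies to $(0,\lambda_0,1-\lambda_0)$, where $\lambda_0^2=2v(1-\varrho)/\tau^2$.
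Comparing the two gives $\limsup(\lambda/\lambda_0+\lambda_0/\lambda)\le2$. Therefore $\alpha\sim\lambda\sim\lambda_0$.
\end{proof}

\end{document}
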